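# Constant-Factor Optimal Control for Multi-Robot Coverage in Non-Convex Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation guarantees in coverage control usually concern the configuration in which the robots stop. We give guarantees for the whole motion. The objective is the time integral of the coverage cost plus the control effort, for identical velocity-controlled robots in a compact geodesic space, such as a region with obstacles or a metric graph. The sensing function may be any non-decreasing doubling function, including sub-additive and quadratic ones.

For effort $\lambda|u|^p$ with $p>1$, and an event distribution that varies arbitrarily in time but is known in advance, we give a deterministic centralized constant-factor approximation algorithm that uses no extra robots. Its guarantee has an additive sampling error, which is absorbed for bounded planar densities. For a fixed distribution and sufficiently fine samples, we compute in polynomial time a single trajectory that is within a constant factor of optimal for every horizon and every discount rate. This also holds under a hard speed limit. The main tool is a dimension-free maximal inequality for moving point masses.

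## 1 Introduction

In coverage control, a team of robots positions itself so that events in the environment occur close to some robot. The robots need time and energy to move, and events keep arriving while they do. If the event distribution changes, they may never stop. The natural optimal control problem is therefore to minimize the accumulated coverage cost plus the control effort. In this paper, we give constant-factor approximation algorithms for this problem in non-convex environments.

Cortés et al. [9] introduced Lloyd's descent as a coverage controller. It has been adapted to obstacles [4], graphs [23] and time-varying densities [16]. These controllers seek local optima of the instantaneous cost.

Our starting point is the work of Sadeghi, Asghar and Smith [18]. They implement each swap of the $k$-median local search of [2] as a chain of moves between neighbouring robots. For sub-additive sensing functions, their final configuration is essentially a $5$-approximation. Iwase et al. [15] obtain a factor $2$ for a maximization objective. Neither guarantee counts the coverage lost on the way. As Example 1 shows, the execution of a single chain of moves can cost arbitrarily more than an optimal motion.

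Motion costs have been studied in facility location, mostly as total distance travelled. Constant factors are known for a single relocation [1,13] and for a redeployment model [19]. With demands that change over many periods, Dehghani et al. [10] obtain a logarithmic factor. Deng, Li and Rabani [11] obtain a constant for two periods, and for more periods a factor that grows with the weight on movement. An online version is studied in [8]. For bounded displacement per period, Dey, Rossi and Sidiropoulos [12] approximate a median objective using a logarithmic factor more centers. We are not aware of an earlier constant-factor guarantee for quadratic effort with time-varying demands, or for one deployment evaluated over all horizons.

We use several known ideas. Rounding through a solution with a bounded denominator follows Charikar et al. [7], and rounding over time by network flows follows [11,12]. The descent to locally smallest balls resembles that of [17], and balls are maintained lazily in consistent clustering [6]. The maximal inequality builds on the classical covering and interpolation arguments [21], in the spirit of Hajłasz's pointwise gradients [14]. The doubling argument of Section 7 comes from minimum-latency routing [3].

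*Contributions:* First, we relax the control problem to a linear program over fractional robots (Section 3). Second, we round any fractional motion with a constant expected loss in the effort and in the sensing cost of each event (Sections 4 and 5). For effort $\lambda|u|^p$ with $p>1$, this gives a constant-factor approximation up to a sampling error. The constant does not depend on the environment, team size, horizon, distribution or $\lambda$. Third, for a fixed distribution and sufficiently fine samples, we compute one trajectory that is approximately optimal for all horizons, and that respects a speed limit if there is one (Section 7). The algorithms are centralized and plan with full knowledge of the distribution.

## 2 Static and Dynamic Coverage Problems

### 2.1 Static Coverage

Let $(\mathcal X,d)$ be a compact metric space of diameter $\Delta$ in which any two points are joined by a path whose length is their distance. Write $B(x,r)$ for a closed ball. At time $t$, events have distribution $\phi_t$, a measure of mass at most one that depends measurably on $t$. A configuration $Q$ of $m$ robots has coverage cost
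$$H_t(Q)=\int_{\mathcal X} f(d(x,Q))\,\phi_t(dx),\qquad d(x,Q)=\min_{q\in Q}d(x,q).$$

**Assumption 1 (Sensing function).** The function $f$ is non-negative and non-decreasing, $f(\Delta)>0$, and $f(2a)\le\kappa f(a)$ for all $a$.

It follows that $f(a+b)\le\kappa(f(a)+f(b))$. The sub-additive functions of [18] have $\kappa=2$, and $f(a)=a^2$ has $\kappa=4$.

### 2.2 Coverage over Time

A *trajectory* $Q(t)=(q_1(t),\dots,q_m(t))$ consists of absolutely continuous paths from a given configuration $Q^0$. Robots are points and may coincide. A robot moving at speed $u$ pays $L(u)$ per unit time.

**Assumption 2 (Control effort).** The function $L:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite near $0$ and not identically zero, with $L(0)=0$. For some $p>1$, we have $L(au)\le a^pL(u)$ for all $0<a\le1$.

Examples are $L(u)=\lambda u^p$, a speed limit ($L=0$ up to the limit and $L=\infty$ beyond it), and their sum. We fix a speed $V$ with $L(V/2)\le f(\Delta)\le L(V)$.

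For a horizon $T$ and $c\ge1$, let
$$\mathcal H(Q)=\int_0^T H_t(Q(t))\,dt,\qquad \mathcal E_c(Q)=\sum_{i=1}^m\int_0^T L(|\dot q_i|/c)\,dt .$$
The problem is to minimize $J_T=\mathcal H+\mathcal E_1$. We denote the infimum by $\mathrm{OPT}(T)$. Throughout, $C$ denotes constants that depend only on $p$ and $\kappa$. Those that divide a speed depend only on $p$.

**Example 1.** Let $\mathcal X=[0,m]$, let $f(a)=a$, and impose a unit speed limit. The robots start at $0,\dots,m-1$. Before normalization, the sites $1,\dots,m-1$ have weight $1$ and the site $m$ has weight $w$. One swap reaches the optimal configuration.

If all robots shift by one unit simultaneously, the accumulated cost is $(m-1)/4+w/2$. If the first robot travels to $m$ alone, it is $w(m-1/2)$. The first execution is arbitrarily worse as $w\to0$. The second is worse by a factor $\Omega(m)$ when $w=m$.

## 3 From a Continuous to a Discrete Problem

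As in [18], let $\mathcal S$ be a finite set of samples with dispersion at most $\zeta>0$, and let the cells $\sigma(v)$, $v\in\mathcal S$, partition $\mathcal X$ by nearest sample. We include the initial positions in $\mathcal S$.

Let $\Lambda\ge4$ be a constant depending only on $p$, fixed in Theorem 2. Divide $[0,T]$ into $n=\lceil\Lambda VT/\zeta\rceil$ steps of duration $\tau$, and define
$$w(v,k)=\int_{k\tau}^{(k+1)\tau}\phi_t(\sigma(v))\,dt,\qquad \mathcal D(Q)=\sum_{k<n}\sum_{v\in\mathcal S}w(v,k)\,f(d(v,Q(k\tau))).$$
The weights $w$ are the input to the algorithm.

**Lemma 1.** *For every trajectory $Q$, each of $\mathcal H(Q)$ and $\mathcal D(Q)$ is at most $\kappa$ times the other plus $\kappa^2Tf(\zeta)+\mathcal E_\Lambda(Q)$.*

*Proof.* In a step where no robot travels more than $\zeta$, corresponding distances in the two costs differ by at most $2\zeta$. In any other step, both costs are at most $\tau f(\Delta)\le\tau L(\zeta/(\Lambda\tau))$. By Jensen's inequality, this is at most the step's contribution to $\mathcal E_\Lambda$. ∎

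A *fractional team* $\Gamma$ is a finite family of paths $\gamma_\omega$ with masses $\mu(\omega)>0$. It is divided into $m$ classes of mass one, and class $i$ starts at $q_i^0$. Its effort $\mathcal E_c(\Gamma)$ is the mass-weighted sum of the efforts of its paths. We may split a path into identical copies that share its mass.

For $0<u\le m$, define
$$r_u(x,t)=\zeta+\min\{r:\ \mu\{\omega:\gamma_\omega(t)\in B(x,r)\}\ge u\},\qquad \rho(x,t)=\int_0^1 f(r_u(x,t))\,du .$$
The radius $r_u$ is $1$-Lipschitz in $x$. We abbreviate $r_u(\gamma_\omega(t),t)$ to $r_u(\omega,t)$.

*The linear program.* Take the nodes $\mathcal S\times\{0,\dots,n\}$. For $k<k'$, an arc from $(v,k)$ to $(v',k')$ represents motion at constant speed along a shortest path. Its cost is its effort $\mathcal E_4$, and arcs of infinite cost are omitted. For each robot $i$, send one unit of flow from $(q_i^0,0)$ to the last layer.

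Assign each pair $(v,k)$ with $k<n$ fractionally to the arcs spanning $[k,k+1]$, giving no arc more than its flow. Assignment to an arc whose position at time $k\tau$ is $y$ costs $w(v,k)f(d(v,y))$. Minimize the total cost, and decompose an optimal flow into a fractional team $\Gamma$.

**Lemma 2.** $\sum_{v,k}w(v,k)\rho(v,k\tau)+\mathcal E_4(\Gamma)\le C(\mathrm{OPT}(T)+Tf(\zeta))$.

*Proof.* Take any trajectory $Q$. Cut each robot's path at the first grid time at which it has travelled at least $\zeta$ since the previous cut. Move the cut points to their nearest samples.

If the last step of a piece is shorter than $\zeta$, the piece has length between $\zeta$ and $2\zeta$. Replace it by one arc, which is at most three times as long. Otherwise, wait until the last step and then use a one-step arc, which is at most four times as long as that step. After the final cut, wait.

The resulting trajectory $Q'$ is within $7\zeta$ of $Q$ at all grid times. Jensen's inequality gives $\mathcal E_4(Q')\le\mathcal E_1(Q)$. By Lemma 1, the linear program has value at most $C(J_T(Q)+Tf(\zeta))$. Finally, the cheapest assignment uses the nearest unit of mass, so $\sum w\rho$ is at most $\kappa$ times the sum of the assignment cost and $Tf(\zeta)$. ∎

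## 4 Rounding Algorithm

If $m=1$, we choose one path of $\Gamma$ with probability equal to its mass. From now on, $m\ge2$.

### 4.1 High-level Idea

Choosing a path for each robot independently can leave an entire region empty. Instead, we bend a unit mass of nearby paths through a common point. An integral flow then sends exactly one robot through that point, and this robot covers the region for a period that we call a *window*.

Bending by a distance $r$ during a window of duration $h$ costs about $hL(r/h)$, so we must limit the number of short windows. A window may have to end because other paths arrive, although its own paths have not moved. Moreover, one moving path can be close to windows of many sizes at once. We handle this by giving each path a *clock* that advances when the path moves or its surroundings change substantially. Lemma 3 shows that all paths can afford to move at the rate of their clocks.

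A tight cluster of mass $1-\delta$ needs more care, since it may be left empty only with probability $O(\delta)$. We first gather each such cluster at a single moving point. We then round to robots of mass $1/20$, which makes every deficit either zero or at least $1/20$. A second rounding gives whole robots.

### 4.2 Detailed Description

Fix the absolute constants
$$\theta=0.02,\qquad C_1=700,\qquad K=4000\,C_1,\qquad \varepsilon=1/(800K).$$
Subdivide time evenly until no path travels more than $\varepsilon\zeta/8$ in a step. Through Theorem 1, the times $0,\dots,n$ refer to this finer grid, with $L$ rescaled so that a step has unit duration. Let $\ell_\omega(k)$ be the length of the step of $\gamma_\omega$ from time $k-1$ to $k$.

*Clocks.* For $s<e$, let $\delta_\omega(s,e)$ be the maximum of
$$r_u(\omega,t)/8-r_{u+\theta}(\omega,t')$$
over $u\in\{\theta,2\theta,\dots,2-\theta\}$ and both choices of $\{t,t'\}=\{s,e\}$. The clock rate is
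$$g_\omega(k)=\max_{s<k\le e}\ \frac1{e-s}\max\Big\{\sum_{s<j\le e}\ell_\omega(j),\ \delta_\omega(s,e)\Big\}.$$
Let $G_\omega(t,t')$ be the sum of $g_\omega$ over the steps between $t$ and $t'$. For all $t,t'$ and all $u$ as above, the definition gives
$$d(\gamma_\omega(t),\gamma_\omega(t'))\le G_\omega(t,t'),\qquad r_u(\omega,t)\le 8\big(r_{u+\theta}(\omega,t')+G_\omega(t,t')\big).\tag{1}$$

*Procedure* **Windows**$(\beta)$. We use this procedure with $\beta\in\{0.8,\,0.96,\,1.06\}$. A window $W$ has a center $x_W$, a radius $r_W$, a start time $s_W$ and an end time $e_W$. For $t=0,\dots,n$, do the following.

1. A path reserved by $W$ *expires*, and ceases to be reserved, if $G_\omega(s_W,t)\ge\varepsilon r_W/2$. Once a mass of at least $\theta$ has expired from $W$, set $e_W=t$ and cancel its remaining reservations.
2. While some path position $x_0$ has no reserved path within distance $4r_{\beta+2\theta}(x_0,t)$:
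   - Set $x=x_0$.
   - As long as some path $\omega$ within distance $r_{\beta+\theta}(x,t)$ of $x$ has $r_{\beta+\theta}(\omega,t)<r_{\beta+\theta}(x,t)/2$, replace $x$ by $\gamma_\omega(t)$.
   - Open a window with $x_W=x$, $r_W=r_{\beta+\theta}(x,t)$ and $s_W=t$. It reserves all paths in $B(x_W,r_W)$.

A window that never ends has $e_W=\infty$. A window is *live* at $t$ if $s_W\le t<e_W$. Its *members* $A_W$ are the paths it reserved that did not expire before $e_W$.

*Procedure* **Gather**. Run Windows$(0.8)$, and choose in each $A_W$ a *core* of mass exactly $0.8$. Say that $W'$ *succeeds* $W$ if $s_{W'}=e_W$ and their cores share mass greater than $0.4$. Lemma 5 shows that successors and predecessors are unique. The *junction* of such a pair is the center of the window with the smaller radius.

Each window has a *guide*. The guide starts at the junction with the predecessor, or at $x_W$ if there is none. It moves at constant speed along a shortest path and reaches the junction with the successor at time $e_W$. If there is no successor, it stays still. Let $W(\omega,t)$ be a live window minimizing $d(\gamma_\omega(t),x_W)+r_W$, and let $c_\omega(t)$ be the position of its guide.

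Fix a path $\omega$ and write $a(t)=r_{0.86}(\omega,t)$. *Mark* the times with $r_{1.1}(\omega,t)\ge(K/3)\,a(t)$. Define a new path $\tilde\gamma_\omega$ that equals $c_\omega$ at marked times. Between consecutive marked times $t<t'$, proceed as follows.

- If $G_\omega(t,t')\le\max\{a(t),a(t')\}$, follow $c_\omega$.
- Otherwise, let $t_1>t$ be the first time with $G_\omega(t,t_1)\ge a(t)/32$. Move along a shortest path from $c_\omega(t)$ to $\gamma_\omega(t_1)$, with steps proportional to $g_\omega$. Make the symmetric transition before $t'$, and follow $\gamma_\omega$ in between.

Treat the intervals before the first and after the last marked time in the same way, using their one marked endpoint. A path with no marked time is unchanged.

*Procedure* **Splice**$(N)$. The input is a team and a family of windows, each with a *pool* $P_W\subseteq A_W$ such that $N\mu(P_W)\in\{0,\dots,N\}$. A path is *pooled* while it belongs to the pool of a live window.

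For each window with $e_W<\infty$, reroute its pool during $[s_W,e_W]$. Each path keeps its endpoints and passes through $x_W$ at time $\lfloor(s_W+e_W)/2\rfloor$, using two constant-speed shortest paths.

Next, build a network with one source per class. At each time, unpooled paths at the same location share a node. Pooled paths have private nodes, except that each pool shares a *hub* node when it passes through $x_W$. If $e_W=\infty$, the pool is not rerouted, and its hub is an extra node after time $n$. Each path $\omega$ carries flow $N\mu(\omega)$ from its source to a common sink.

We use the integrality theorem for flows [20]. A flow with integer supplies is a convex combination of integer flows with the same supplies, each of which rounds the value on every arc up or down. A combination with polynomially many terms can be found in polynomial time. By splitting nodes, the same holds for the flow through every node. Sample an integer flow from this combination and decompose it into $Nm$ paths.

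*Algorithm* **Round**.

1. Run Gather on $\Gamma$ to obtain $\tilde\Gamma$.
2. Run Windows$(1.06)$ on the original team $\Gamma$. Call $\omega\in A_W$ *tight* if $r_{0.88}(\omega,t)\le\varepsilon r_W$ at some time when $W$ is live.
   - If $W$ has a tight member, choose one, $\omega_1$. Let $A'_W$ be the members within $36\varepsilon r_W$ of it at time $s_W$. Otherwise let $A'_W=\emptyset$.
   - If a tight member lies outside $A'_W$, let $P_W=\emptyset$. Otherwise choose $P_W\subseteq A_W\setminus A'_W$ of mass $\min\{1,\lfloor20\mu(A_W\setminus A'_W)\rfloor/20\}$.
3. Run Splice$(20)$ on $\tilde\Gamma$ with these pools. Give each resulting path mass $1/20$, and call this team $\Gamma'$.
4. Subdivide time again if necessary, compute the clocks of $\Gamma'$, and run Windows$(0.96)$ on it. Take $20$ members of each window as its pool, and run Splice$(1)$.
5. Prepend to each robot's path a shortest path from its true initial position. Traverse the result with the original step lengths, stopping at the horizon.

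## 5 Analysis of the Algorithm

Call a list of lengths $\ell_j$ with weights $\mu_j$ *affordable* if $\sum_j\mu_jL(\ell_j/C)\le\mathcal E_1(\Gamma)$ for a constant $C$ depending only on $p$. We have $L(u/c)\le L(u)/c$ for $c\ge1$. Hence affordability survives multiplying lengths or weights by constants, and joining a bounded number of lists.

Lemmas 3, 4 and 6 do not use the initial positions, so they also apply to $\Gamma'$.

### 5.1 A Maximal Inequality for the Clocks

**Lemma 3.** *The clock rates $g_\omega(k)$, with weights $\mu(\omega)$, are affordable. Each is at most $\varepsilon\zeta/4$.*

*Proof.* Give the pair $(\omega,k)$ measure $\mu(\omega)$, and write $|\cdot|$ for the measure of a set of pairs. For $v>0$, let
$$F_v=\sum_{(\omega,k):\ \ell_\omega(k)>v/2}\mu(\omega)\ell_\omega(k).$$
We first prove
$$|\{g>v\}|\le(4+32/\theta)\,F_v/v.\tag{2}$$

Let $M_\omega(k)$ be the largest average of $\ell_\omega$ over an interval of steps containing $k$. The Hardy–Littlewood inequality says that this maximal function of a non-negative sequence $y$ exceeds $v$ at no more than $2\|y\|_1/v$ indices. Applied at level $v/2$ to the steps longer than $v/2$, it gives $|\{M>v\}|\le4F_v/v$.

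Now take a pair with $g_\omega(k)>v\ge M_\omega(k)$. There are $s<k\le e$, a level $u$, and times $\{t,t'\}=\{s,e\}$ such that
$$R:=r_u(\omega,t)/8>r_{u+\theta}(\omega,t')+v(e-s).$$
Put $x=\gamma_\omega(t)$. We have $R>\zeta$, and $\omega$ travels at most $v(e-s)$ during $[s,e]$. Therefore:

- $e-s<R/v$;
- at time $t$, the ball $B(x,7R)$ has mass less than $u$;
- at time $t'$, the ball $B(x,R)$ has mass at least $u+\theta$.

Associate with the pair the box $B(x,2R)\times\{s+1,\dots,e\}$.

Paths of total mass at least $\theta$ are inside $B(x,R)$ at time $t'$ and outside $B(x,7R)$ at time $t$. During $[s,e]$, each travels at least $R$ in steps that have an endpoint in $B(x,2R)$. Steps of length at most $v/2$ account for less than $R/2$ of this. The longer steps thus contribute at least $\theta R/2$ to $F_v$.

Select disjoint boxes greedily, in decreasing order of $R$. A step has two endpoints, so it is counted by at most two selected boxes. The selected values of $R$ therefore sum to at most $4F_v/\theta$.

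The box of our pair meets a selected box with parameters $x^*,R^*,t^*$ and $R^*\ge R$. Then $d(x,x^*)\le4R^*$. The union of the two time intervals is an interval of length less than $2R^*/v$ that contains $t$, $t^*$ and step $k$.

If $\gamma_\omega(t^*)$ were outside $B(x^*,7R^*)$, then $\omega$ would travel more than $3R^*$ in this interval. That contradicts $M_\omega(k)\le v$. So $\omega$ is one of the paths in that ball at time $t^*$, and these have mass less than $2$. Also, $k$ is one of at most $4R^*/v$ steps around $t^*$. The selected box thus accounts for pairs of measure at most $8R^*/v$. Summing over selected boxes proves (2).

Taking $v=\varepsilon\zeta/4$ in (2) gives the bound on the rates. For affordability, apply (2) at $v=2^j$ and use Assumption 2:
$$\begin{aligned}\sum_{\omega,k}\mu(\omega)L(g_\omega(k)/4)&\le\sum_{j\in\mathbb Z}L(2^{j-1})\,|\{g>2^j\}|\\&\le C\sum_{\omega,k}\mu(\omega)L(\ell_\omega(k))\sum_{j:\ 2^{j-1}<\ell_\omega(k)}\Big(\frac{2^{j-1}}{\ell_\omega(k)}\Big)^{p-1}.\end{aligned}$$
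Here $\infty\cdot0=0$. The inner sum is at most $1/(1-2^{1-p})$. ∎

### 5.2 Correctness of the Procedures

**Lemma 4.** *The output of* Windows$(\beta)$ *has the following properties.*

**(W1)** *We have $\mu(A_W)\ge\beta$. For $\omega\in A_W$ and $s_W\le t\le\min\{e_W,n\}$,*
$$G_\omega(s_W,t)\le\varepsilon r_W,\qquad d(\gamma_\omega(t),x_W)\le2r_W,\qquad r_{\beta+2\theta}(\omega,t)\ge r_W/20 .$$

**(W2)** *While distinct windows $W,W'$ are both live, any member of one is at distance at least $\max\{r_W,r_{W'}\}/100$ from any member of the other.*

**(W3)** *For every $x\in\mathcal X$ and every $t$, some live window has $d(x,x_W)+r_W\le C_1r_{\beta+2\theta}(x,t)$.*

**(W4)** *Every window lasts at least two steps. Over windows with $e_W<\infty$, the lengths $r_W/(e_W-s_W)$ with weights $e_W-s_W$ are affordable.*

*Proof.* Suppose $W$ is opened from $x_0$, and put $R=r_{\beta+2\theta}(x_0,s_W)$. The radius at least halves with each replacement of $x$. Hence $r_W\le R$, and the newly reserved paths lie within $2R$ of $x_0$. In particular, none of them was already reserved.

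(W1) The reserved mass is at least $\beta+\theta$, and less than $\theta$ expires before $e_W$. Up to and including its expiry, a reserved path's clock advances by at most $\varepsilon r_W/2+\varepsilon\zeta/4\le\varepsilon r_W$. The descent ensures $r_{\beta+\theta}(\omega,s_W)\ge r_W/2$. Now (1) gives the distance bound, and also
$$r_{\beta+2\theta}(\omega,t)\ge r_W/16-\varepsilon r_W\ge r_W/20.$$
These bounds hold for every currently reserved path, whether or not it is a member.

(W2) Let $W$ be the window opened later, with $x_0$ and $R$ as above. Let $h$ be the distance at time $s_W$ between $\omega\in A_W$ and $\omega'\in A_{W'}$. Since $\omega'$ is farther than $4R$ from $x_0$, we have $h\ge2R\ge2r_W$. Moreover,
$$r_{W'}/20\le r_{\beta+2\theta}(\omega',s_W)\le h+3R\le2.5h.$$
Thus $h\ge\max\{r_W,r_{W'}\}/50$. While both windows are live, the distance changes by at most $\varepsilon(r_W+r_{W'})$.

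(W3) Put $R'=r_{\beta+2\theta}(x,t)$. Some path position $x_0$ is within $R'$ of $x$, and $r_{\beta+2\theta}(x_0,t)\le2R'$. After step 2, some path $\omega$ reserved by a live window $W$ is within $8R'$ of $x_0$. Then $r_W\le20r_{\beta+2\theta}(\omega,t)\le200R'$. Hence $d(x,x_W)+r_W\le9R'+3r_W\le609R'$.

(W4) By Lemma 3, no path expires after one step. If $\omega$ expires from $W$ at time $t_\omega\le e_W<\infty$, Jensen's inequality gives
$$(e_W-s_W)\,L\Big(\frac{\varepsilon r_W}{2C(e_W-s_W)}\Big)\le\sum_{s_W<k\le t_\omega}L(g_\omega(k)/C).$$
Such paths have mass at least $\theta$, and no pair $(\omega,k)$ is used by two windows. Multiply by $\mu(\omega)$, sum, and apply Lemma 3. ∎

Next we show that gathering collapses isolated clusters at an affordable cost.

**Lemma 5.** *Procedure* Gather *is well defined, and its output has the following properties.*

**(G1)** *The steps of $\tilde\Gamma$ are affordable.*

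**(G2)** *For all $\omega$ and $t$, we have $d(\tilde\gamma_\omega(t),\gamma_\omega(t))\le Cr_{0.88}(\omega,t)$.*

**(G3)** *If $r_{0.86}(x,t)\le a$ and $r_{1.1}(x,t)\ge Ka$, then all paths with $\gamma_\omega(t)\in B(x,a)$ have the same position $\tilde\gamma_\omega(t)$.*

*Proof. Guides.* By (W2), simultaneously live windows have disjoint cores. A core of mass $0.8$ cannot share more than $0.4$ with each of two disjoint cores. So successors and predecessors are unique.

A window and its successor share a member, so their centers are at most $2r_W+2r_{W'}$ apart. Both junctions of $W$ are therefore within $4r_W$ of $x_W$. Its guide travels at most $8r_W$ and stays within $8r_W$ of $x_W$. By (W4), the steps of all guides, with unit weights, are affordable. By (W3),
$$d(\gamma_\omega(t),c_\omega(t))\le8C_1r_{0.84}(\omega,t).\tag{3}$$

*Isolation.* Call $(\omega,t)$ *isolated at scale $b$* if $r_{0.84}(\omega,t)\le b$ and $r_{1.12}(\omega,t)>10C_1b$. The ball $B(\gamma_\omega(t),9C_1b)$ then has mass less than $1.12$. Call a window *close* if $s_W\le t\le e_W$ and $d(\gamma_\omega(t),x_W)+r_W\le2C_1b$.

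The core of a close window lies in that ball. Any two such cores thus share mass greater than $1.6-1.12>0.4$. This has three consequences.

1. The window $W(\omega,t)$, which is close by (W3), is the only close live window.
2. Suppose $(\omega,t)$ and $(\omega,t+1)$ are isolated at the same scale. Then $W(\omega,t)$ is still close at $t+1$. So $W(\omega,t+1)$ either equals it or succeeds it, and the step of $c_\omega$ is a step of the guide of $W(\omega,t)$.
3. The paths that are isolated at time $t$ and have a given window $W(\omega,t)$ have mass less than $1.12$. Indeed, take the one with the largest $r_{0.84}$. By (W3), all the others are within $2C_1r_{0.84}$ of it.

*Short gaps.* Let $t$ be marked and let $G_\omega(t,t'')\le a(t)$. By (1),
$$r_{0.84}(\omega,t'')\le16a(t),\qquad r_{1.12}(\omega,t'')\ge(K/24-1)a(t)>160C_1a(t).$$
So on any interval where $\tilde\gamma_\omega$ follows $c_\omega$, the path is isolated at one common scale. By consequences 2 and 3, these steps are affordable in total. Inequality (3) gives (G2) on these intervals and at all marked times.

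*Long gaps.* Clock rates are at most $\zeta/32$, so the transition from $t$ has
$$a(t)/32\le G_\omega(t,t_1)\le a(t)/16.$$
The two transitions in a gap therefore do not overlap. By (3), the transition has length at most $9C_1a(t)$. Its steps are at most $288C_1g_\omega(k)$, which are affordable by Lemma 3.

At a time $t''\in[t,t_1]$, the displacement from $\gamma_\omega$ is at most $Ca(t)$. Inequality (1) gives $a(t)\le8r_{0.88}(\omega,t'')+a(t)/2$. All remaining steps are those of $\gamma_\omega$, so (G1) and (G2) follow.

*Property (G3).* Each path in $B(x,a)$ has $r_{0.86}\le2a$ and $r_{1.1}\ge(K-1)a$. So $t$ is marked for it, and it is isolated at scale $2a$. For two such paths $\omega,\omega'$, property (W3) shows that $W(\omega',t)$ is close for $\omega$, because $2a+2C_1a\le4C_1a$. By consequence 1, they use the same guide. ∎

**Lemma 6.** *Suppose the input paths of* Splice$(N)$ *have affordable steps, and each pool stays within $Cr_W$ of $x_W$ during $[s_W,e_W]$. Then the output steps, with weights $1/N$, are affordable in expectation. At each time, the output contains the following disjoint groups of paths.*

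1. *For each live window, exactly $N\mu(P_W)$ paths within $Cr_W$ of $x_W$.*
2. *For each location holding unpooled mass $y$, either $\lfloor Ny\rfloor$ or $\lceil Ny\rceil$ paths at that location, with mean $Ny$.*

*Proof.* Pools that are live together are disjoint by (W2), so the reroutings do not interfere. Rerouted steps have length at most $Cr_W/(e_W-s_W)$, and each pool has mass at most one. These steps are affordable by (W4). Flow rounding preserves expected effort, because effort is a sum of arc costs.

A hub carries the integer flow $N\mu(P_W)$, which rounding leaves unchanged. Private nodes have one incoming and one outgoing arc. So an output path through the hub stays on nodes of that pool for as long as the window is live. This gives the first kind of group. The second kind comes from the shared nodes. ∎

### 5.3 Approximation Factor

Let $Y(x,t)$ be $\zeta$ plus the distance from $x$ to the twentieth nearest path of $\Gamma'$. This is the radius $r_1(x,t)$ of the team $\Gamma'$. In the next lemma, all other radii refer to $\Gamma$.

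**Lemma 7.** *The steps of $\Gamma'$ are affordable in expectation, and $\mathbb E f(Y(x,t))\le C\rho(x,t)$ for all $x$ and $t$.*

*Proof.* Consider the windows of step 2 of Round. Their members have mass at least $1.06$ and stay within $2r_W$ of $x_W$. So each member has $r_{0.88}\le5r_W$. By (G2), its modified path stays within $Cr_W$ of $x_W$. With (G1), Lemma 6 applies and gives the effort bound.

We claim that a live window $W$ always has at least $20$ paths of $\Gamma'$ within $Cr_W$ of $x_W$.

Let $\omega$ be a tight member. At every time when $W$ is live, (1) and (W1) give
$$r_{0.86}(\omega,t)\le16\varepsilon r_W,\qquad r_{1.1}(\omega,t)\ge r_W/20=K\cdot40\varepsilon r_W .$$
By (G3), all paths within $40\varepsilon r_W$ of $\gamma_\omega(t)$ are gathered at $\tilde\gamma_\omega(t)$. By (W2), none of them is pooled by another window. There are two cases.

- *Some tight member $\omega_2$ lies outside $A'_W$.* It stays more than $34\varepsilon r_W$ from $\omega_1$. The balls of radius $16\varepsilon r_W$ around these two paths are disjoint, and each has mass at least $0.86$. Their paths are unpooled, since $P_W=\emptyset$. Lemma 6 gives at least $2\lfloor20\cdot0.86\rfloor\ge20$ output paths.
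- *No tight member lies outside $A'_W$.* The paths of $A'_W$, if any, stay within $38\varepsilon r_W$ of $\omega_1$. They are unpooled and gathered at one location. If $\mu(P_W)=1$, the pool alone suffices. Otherwise, the number of output paths is at least
$$\lfloor20\mu(A'_W)\rfloor+\lfloor20\mu(A_W\setminus A'_W)\rfloor>21.2-2,$$
and hence at least $20$.

This proves the claim.

Now fix $(x,t)$. Let $b$ be the minimum of $d(x,x_W)+r_W$ over live windows. The claim gives $Y\le Cb$ in every outcome, and (W3) gives $b\le C_1r_{1.1}(x,t)$. Put
$$a=r_{0.88}(x,t),\qquad \eta=\min\{\varepsilon/10,\ 1/(C_1K)\}.$$
Since $\rho(x,t)\ge0.12f(a)$, we are done if $a>\eta b$.

Suppose $a\le\eta b$, and let $Z$ be the set of paths of $\Gamma$ in $B(x,\eta b)$. By (G3), they are gathered at one location. One of them is within $a$ of $x$, so by (G2) this location is within $Ca$ of $x$.

No path of $Z$ is pooled. Indeed, a path $\omega\in Z$ pooled by $W$ is not tight, so $\varepsilon r_W<r_{0.88}(\omega,t)\le2\eta b$. This would give
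$$d(x,x_W)+r_W\le\eta b+3r_W<b,$$
contrary to the choice of $b$.

Put $y=\min\{1,\mu(Z)\}$. By Lemma 6, the common location has fewer than $20$ output paths with probability at most $20(1-y)$. Hence
$$\mathbb E f(Y)\le f(Ca)+20(1-y)f(Cb).$$
For $y<u\le1$, we have $r_u(x,t)>\eta b$. So $\rho(x,t)\ge(1-y)f(\eta b)$, and Assumption 1 completes the proof. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let $\Gamma$ be a fractional team that moves at constant speed along shortest paths between the times of a uniform grid. Algorithm* Round *returns a random trajectory $Q$ of exactly $m$ robots, starting at $Q^0$, such that*
$$\mathbb E\,\mathcal E_{C}(Q)\le\mathcal E_1(\Gamma)\qquad\text{and}\qquad \mathbb E f(d(x,Q(t)))\le C\rho(x,t)$$
*for every $x\in\mathcal X$ and every grid time $t$. The algorithm does not use $f$, $L$ or the event distribution.*

*Proof.* In step 4, the members of a window have mass at least $0.96$, and this mass is a multiple of $1/20$. So there are at least $20$ members, and the pool has mass one. By (W1), (W3) and Lemma 6, every point $x$ has a robot within $CY(x,t)$.

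At time $0$, every path of $\Gamma$ has $r_{0.88}=\zeta$. By (G2), gathering moves its starting point by at most $C\zeta$. Splicing creates no new starting points within a class. So step 5 displaces each robot by at most $C\zeta$, and it lengthens no step. Since $Y\ge\zeta$, Lemma 7 gives the sensing bound.

For the effort, Lemma 7 gives $\mathbb E\,\mathcal E_c(\Gamma')\le\mathcal E_1(\Gamma)$ for some $c=c(p)$. Apply Lemma 6 to $\Gamma'$ with the effort function $L(\cdot/c)$, which also satisfies Assumption 2. ∎

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $\Lambda=\Lambda(p)$ and $C=C(p,\kappa)$, and a deterministic algorithm that returns a trajectory $Q$ of $m$ robots with*
$$\mathcal H(Q)+\mathcal E_\Lambda(Q)\le C\big(\mathrm{OPT}(T)+Tf(\zeta)\big).$$
*In particular, if $L(u)=\lambda u^p$ with $p>1$, then*
$$J_T(Q)\le C\Lambda^p\big(\mathrm{OPT}(T)+Tf(\zeta)\big).$$

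*Proof.* Let $\Lambda$ be four times the effort constant of Theorem 1. Apply that theorem to the team of Lemma 2, with effort function $L(\cdot/4)$. Then
$$\mathbb E[\mathcal D(Q)+\mathcal E_\Lambda(Q)]\le C(\mathrm{OPT}(T)+Tf(\zeta)).$$
Each of the two calls to Splice has polynomially many outcomes. Enumerate them, keep the trajectory that minimizes $\mathcal D+\mathcal E_\Lambda$, and apply Lemma 1. For $L(u)=\lambda u^p$, we have $\mathcal E_1=\Lambda^p\mathcal E_\Lambda$. ∎

**Corollary 1.** *Let $\mathcal X$ be a planar region with its shortest-path distance, and let each $\phi_t$ be a probability density bounded by $\Phi$. Suppose Assumption 1 holds, $L(u)=\lambda u^p$ with $p>1$, and $\zeta\le(2\pi m\Phi)^{-1/2}$. Then $J_T(Q)\le C\cdot\mathrm{OPT}(T)$, where $C$ depends only on $p$ and $\kappa$.*

*Proof.* The events within $\zeta$ of some robot have mass at most $m\pi\zeta^2\Phi\le1/2$. So every configuration has $H_t\ge f(\zeta)/2$, and $Tf(\zeta)\le2\,\mathrm{OPT}(T)$. ∎

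**Remark 1.** For a time-varying distribution with a hard speed limit, the trajectory of Theorem 2 may exceed the limit by the factor $\Lambda$. Related discrete problems with hard displacement bounds are inapproximable [11,12]. Section 7 removes this factor for fixed distributions.

## 6 Time Complexity

We count arithmetic operations, evaluations of $f$, $L$ and $d$, and finding a point on a shortest path as unit operations.

**Lemma 8.** *The algorithm of Theorem 2 solves one linear program of size polynomial in $m$, $|\mathcal S|$ and $\lceil VT/\zeta\rceil$. It performs polynomially many other operations.*

*Proof.* The network has $O(|\mathcal S|^2n^2)$ arcs, so its flow decomposes into polynomially many paths. A ball of radius $\zeta$ covers length at most $2\zeta$ of a shortest path, so $\Delta\le2\zeta|\mathcal S|$. Each time subdivision therefore multiplies the number of steps by $O(|\mathcal S|)$.

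Radii are computed by sorting, and clocks by examining all pairs of times. At each time, Windows opens at most one window per path. Choosing a core or a pool splits at most one path. Each procedure is called a bounded number of times per outcome, and there are polynomially many outcomes. ∎

## 7 One Trajectory for All Horizons

Now let the distribution be fixed, as in [18]. Write $H$ for the coverage cost and $H^*=\inf_QH(Q)$. We assume that the samples satisfy $0<f(\zeta)\le2H^*$. The sampling in Corollary 1 has this property.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the distribution is fixed, and $0<f(\zeta)\le2H^*$. In time polynomial in $m$ and $|\mathcal S|$, in the sense of Section 6, one can compute a trajectory $Q$ on $[0,\infty)$ with the following properties.*

1. *For every $T>0$, we have $J_T(Q)\le C\cdot\mathrm{OPT}(T)$. In particular, $Q$ obeys any speed limit in $L$.*
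2. *For every non-increasing weight $\psi\ge0$, including every exponential discount, $Q$ minimizes*
$$\int_0^\infty\psi(t)\Big(H(Q(t))+\sum_iL(|\dot q_i(t)|)\Big)dt$$
*within the factor $C$.*
3. *The robots stop in finite time, at a configuration of cost at most $CH^*$.*

*Proof.* The function $\mathrm{OPT}$ is non-decreasing, and
$$\mathrm{OPT}(T)\ge TH^*\ge Tf(\zeta)/2.$$
Running a trajectory forward and then backward shows that $\mathrm{OPT}(2T)\le2\,\mathrm{OPT}(T)$.

*Short horizons.* Put $T_0=\zeta/V$ and let $T\le T_0$. If no robot of a trajectory travels more than $\zeta$ by time $T$, then $H(Q^0)\le3\kappa H(Q(t))$ throughout. Otherwise, its effort is at least $TL(V)\ge TH(Q^0)$. So standing still is a $3\kappa$-approximation for these horizons.

*Plans.* Put $T_j=2^jT_0$. Let $h$ be the first index with
$$T_hf(\zeta)\ge2(m+1)f(\Delta)\Delta/V.$$
For $0\le j\le h$, apply Theorem 2 with horizon $T_j$. Slow its output down by the factor $\Lambda$, and call the result $P_j$.

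Because the distribution is fixed, the total cost of $P_j$ is $\Lambda(\mathcal H+\mathcal E_\Lambda)$, evaluated on the original output. The plan lasts at least $T_j$. Lemma 1 gives a computable upper bound $c_j\ge T_jf(\zeta)$ on its cost, with $c_j\le C\cdot\mathrm{OPT}(T_j)$.

Any configuration can be reached at speed $V/2$, at total cost at most $2(m+1)f(\Delta)\Delta/V$. Hence $\mathrm{OPT}(T_h)\le3T_hH^*$. Let $Q^\infty$ be the grid configuration of $P_h$ with the smallest sampled coverage cost. Averaging over grid times gives $H(Q^\infty)\le CH^*$.

*The trajectory.* First wait for time $T_0$. Then consider, in increasing order, the integers $i$ with $\min_jc_j\le2^i<c_h$. In phase $i$, take the plan $P_j$ of largest index with $c_j\le2^i$, and run it forward and then backward. Finally, follow $P_h$ to $Q^\infty$ and stop there.

*Its cost.* Let $T>T_0$. The initial wait costs at most $3\kappa\,\mathrm{OPT}(T)$. Let $j$ be the first index with $T_j\ge T$, or $j=h$ if there is none. In both cases $T_j\le2T$, so $c_j\le C\cdot\mathrm{OPT}(T)$. Let $2^i$ be the smallest power of two that is at least $c_j$.

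- If $2^i<c_h$, then $j\ne h$, and phase $i$ lasts at least $T_j\ge T$. The phases up to and including it cost at most $2^{i+2}\le8c_j$.
- Otherwise, $c_h\le2c_j$. All phases and the final motion cost at most $5c_h\le10c_j$. Waiting at $Q^\infty$ until time $T$ costs at most $CTH^*$.

This proves statements 1 and 3. For statement 2, write $\psi(t)=\int_0^\infty\mathbf 1[\psi(t)>y]\,dy$. Each set $\{\psi>y\}$ is an initial interval of time, so we can integrate statement 1 over $y$.

Finally, $\Delta/\zeta\le2|\mathcal S|$, and Assumption 1 makes $f(\Delta)/f(\zeta)$ polynomial in $|\mathcal S|$. So $VT_h/\zeta$ and $c_h/\min_jc_j$ are polynomial in $m$ and $|\mathcal S|$, and Lemma 8 gives the running time. ∎

## 8 Conclusion

For effort $\lambda|u|^p$ with $p>1$, optimal coverage control has a constant-factor approximation in non-convex environments, up to the sampling error. For a fixed, finely sampled distribution, one deployment serves every horizon and discount rate, even under a speed limit. Both results rest on a rounding theorem that preserves the sensing cost of each event and the total effort within constant factors.

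The constants are large, and we have not tested the algorithms experimentally. Our proof does not cover linear effort, because the constant in Lemma 3 diverges as $p\to1$. It remains open whether similar trajectories can be computed with the local communication of [18], and whether the guarantees extend to the constrained vehicle dynamics considered in [5,22].
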